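# What Integer Energy Functions can be Represented by Integer Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph constructions of Kolmogorov and Zabih turn every regular integer-valued energy with terms of up to three binary variables into a graph with integer weights. We ask whether integer weights always suffice when an integer-valued energy is graph-representable. They do not, and we determine exactly what can happen instead. Call $q$ a denominator of an energy if some graph representing it has all its weights in $\frac1q\mathbb Z$. Any number of auxiliary nodes is allowed. We prove three results about integer-valued, graph-representable energies with terms of up to four variables. First, the sets of denominators that occur are exactly the nonempty sets of positive integers closed under addition. Second, the least denominator can be doubly exponential in the number of variables. Third, it is NP-hard to decide whether integer weights suffice. The proofs rest on a family of energies whose graphs are governed by clique covers. The same family gives a matroid whose rank function is graph-representable, although the matroid is not representable over any field.

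## 1 Introduction and summary of results

To minimize an energy function by a graph cut, one encodes it in the edge weights of a graph. Kolmogorov and Zabih [10] showed that this is possible only for regular (that is, submodular) functions. They also showed that regularity is sufficient when each term involves at most three variables; an earlier reduction for this case is due to Billionnet and Minoux [2]. For terms of four variables regularity is no longer sufficient, as Živný, Cohen and Jeavons proved [18].

The constructions of [10] have a further property: they never divide. Every weight is obtained from the values of the terms by addition, subtraction and comparison. An integer-valued energy therefore gets a graph with integer weights. It is natural to ask whether this is a feature of those constructions or a property of graph representations in general.

We know of no earlier treatment of this question. Later work has studied which functions are representable [18], how many auxiliary nodes are needed [16], and what is gained by encoding a variable with several nodes [8]. These papers allow real or rational weights, so they do not distinguish a function from its positive multiples. The linear inequalities used in [8, 18] to rule out a graph cannot make this distinction either, because they are homogeneous.

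We use a different obstruction. A graph with integer weights gives rise to a family of linear subspaces, and every intersection of these subspaces has an integer dimension. We construct energies for which such dimensions must solve a prescribed system of linear equations.

### 1.1 Summary of our results

As in [10], $\mathcal F^k$ is the class of functions of binary variables that are sums of terms with at most $k$ variables each. The individual terms need not be regular. For an integer-valued function $E$, let $D(E)$ be the set of positive integers $q$ such that $E$ is represented by a graph whose weights are multiples of $1/q$.

If $E\in\mathcal F^3$ is regular, then $D(E)$ contains every positive integer. For an arbitrary graph-representable $E$, the set $D(E)$ is nonempty and closed under addition. Our main theorem says that there is no other restriction, even in $\mathcal F^4$. For example, some energy can be represented with halves and also with thirds, but not with integers.

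We also construct functions of $n$ variables in $\mathcal F^4$, with coefficients of $O(n)$ bits, whose least denominator is $2^{2^{\Omega(n)}}$. Finally, we show that deciding whether $1\in D(E)$ is NP-hard for $E\in\mathcal F^4$, even when $E$ is known to be graph-representable.

These results concern representation in the sense of [10], where the graph must reproduce every value of the energy up to one additive constant. They are not lower bounds on the time needed to find a minimizer, for which sufficiently accurate rounded weights will do.

The closest earlier ideas are the following. The passage from graphs to subspaces is the theorem of Mason [13] and Lindström [12] on gammoids, which Kratsch and Wahlström [11] used to encode cut functions. Our energies are built from the pattern of the non-representable function in [18], and the first step in their analysis is Ingleton's argument with common subspaces [7]. Průša and Werner [15] encoded arbitrary linear programs in a different object from vision, the linear programming relaxation of pairwise labeling problems. Matroids that become linear only after their rank function is scaled are known from coding theory and secret sharing [1, 17]. We show that such a rank function can come from a weighted graph.

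### 1.2 Organization

Section 2 recalls graph representations, and section 3 introduces denominators. Section 4 treats $\mathcal F^3$. Section 5 states our main theorems for $\mathcal F^4$. Section 6 describes the energies behind these theorems and works out an example. The proofs of the results in sections 5 and 6 are in section 7. The appendix lists the edges of our graphs.

## 2 Overview of graph representations

Let $\mathcal G$ be a directed graph with finite nonnegative edge weights, a source $s$, a sink $t$, and distinguished nodes $v_1,\dots,v_n$. All other nodes are auxiliary. A cut is a partition $(S,T)$ of the nodes with $s\in S$ and $t\in T$. Its cost is the total weight of the edges from $S$ to $T$. The cut *agrees* with $x\in\{0,1\}^n$ if $v_i\in T$ exactly when $x_i=1$.

The graph *represents* $E$ if the least cost of a cut agreeing with $x$ differs from $E(x)$ by a constant independent of $x$. A function with such a graph is *graph-representable*.

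Every function of binary variables is a multilinear polynomial in a unique way. It lies in $\mathcal F^k$ exactly when its degree is at most $k$, and it is integer-valued exactly when its coefficients are integers. It is *regular* if all its mixed second derivatives are nonpositive on $\{0,1\}^n$. For a set $X$ of variables, we write $E(X)$ for the value of $E$ when the variables in $X$ are 1 and the others are 0.

## 3 Representing energy functions with integer graphs

**Definition 3.1** *An integer-valued function is* integer-representable *if it is represented by a graph with integer weights. A positive integer $q$ is a* denominator *of an integer-valued function $E$ if $qE$ is integer-representable. The set of denominators is $D(E)$.*

**Lemma 3.2 (closure)** *The integer-representable functions include the affine functions with integer coefficients. They are closed under addition, under fixing variables, and under minimizing over variables. The same holds for graph-representable functions with real coefficients, and these are also closed under multiplication by nonnegative reals.*

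Proof: These are the operations of [10]. A linear term is an edge from $s$ or to $t$. To add functions, identify the corresponding distinguished nodes, sources and sinks of their graphs. To fix a variable, attach its node to $s$ or $t$ by an edge of large integer weight. To minimize over a variable, declare its node auxiliary. To scale a function, scale the weights. ■

**Lemma 3.3** *If $E$ is integer-valued and graph-representable, then $D(E)$ is nonempty and closed under addition.*

Proof: Take a graph for $E$, and for each $x$ choose a cheapest cut agreeing with $x$. Regard the weights and the additive constant as unknowns. Require that the weights be nonnegative, that the chosen cuts remain cheapest, and that they have the correct costs. This is a feasible system of linear constraints with integer data, so it has a rational solution. Closure under addition follows from lemma 3.2. ■

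All our constructions use a standard gadget with one auxiliary node (compare [9, 18]). Write $z_+=\max(z,0)$. A *hinge* is a function
$$-\Big(\sum_i c_ix_i-\theta\Big)_+$$
where the $c_i$ are nonnegative integers and $\theta$ is an integer. It equals
$$\min_{y\in\{0,1\}}\Big[\sum_i c_i(1-x_i)y+\Big(\theta-\sum_ic_i\Big)y\Big].$$
Each term $c_i(1-x_i)y$ is a single edge, so hinges are integer-representable. In particular this covers the negative monomials, since
$$-x_1\cdots x_r=-(x_1+\dots+x_r-r+1)_+ .$$

## 4 The class $\mathcal F^3$

The following fact is implicit in [2, 10]. We include the short argument for comparison.

**Theorem 4.1** *Every regular integer-valued function in $\mathcal F^3$ is integer-representable.*

Proof: Let $c_{ij}$ and $c_{ijk}$ be the quadratic and cubic coefficients. If $c_{ijk}<0$, split off the monomial $c_{ijk}x_ix_jx_k$. If $c_{ijk}>0$, split off $c_{ijk}$ copies of the hinge
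$$-(x_i+x_j+x_k-1)_+=x_ix_jx_k-x_ix_j-x_ix_k-x_jx_k .$$
What remains is quadratic, and its coefficient of $x_ix_j$ is $c_{ij}+\sum_k(c_{ijk})_+$. This integer is a value of the mixed derivative of the original function in $x_i$ and $x_j$, so it is nonpositive. The remainder is therefore an affine function plus negative monomials. ■

## 5 The class $\mathcal F^4$

Our main theorem is the converse of lemma 3.3.

**Theorem 5.1 (denominator theorem)** *Let $D$ be a set of positive integers. Then $D=D(E)$ for some integer-valued graph-representable $E\in\mathcal F^4$ if and only if $D$ is nonempty and closed under addition.*

Large denominators do not require many variables.

**Theorem 5.2 (growth)** *There is a constant $c>0$ with the following property. For arbitrarily large $n$ there is an integer-valued graph-representable $E\in\mathcal F^4$ of $n$ variables, with coefficients of $O(n)$ bits, all of whose denominators are at least $2^{2^{cn}}$.*

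If a graph for $E$ has rational weights, then the product of their denominators lies in $D(E)$. Writing these weights as fractions therefore takes at least $2^{cn}$ bits, although $E$ has a description of polynomial length.

**Theorem 5.3 (NP-hardness)** *It is NP-hard to decide whether an integer-valued function in $\mathcal F^4$, given by its coefficients, is integer-representable. This remains true under the promise that the function is graph-representable.*

The obstruction behind these theorems applies to linear representations as well as to graphs. Recall that a gammoid is a matroid defined by disjoint paths in a directed graph.

**Theorem 5.4 (matroids)** *There is a matroid whose rank function is represented by a graph with weights in $\frac12\mathbb Z$, but which is not representable over any field. In particular, it is not a gammoid.*

## 6 Constructions and an example

Let $H$ be a simple undirected graph on the vertices $1,\dots,r$. We call it a *pattern*, to distinguish it from the graphs that we cut. Let $d$ be a nonnegative integer. Using two further binary variables $a$ and $b$, define
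$$E_{H,d}(a,b,x)=-\,d\,ab-(a+b-ab)\sum_{i=1}^r x_i-(1+ab)\sum_{ij\in H}x_ix_j, \tag{1}$$
where the last sum runs over the edges of $H$. This function is integer-valued and lies in $\mathcal F^4$.

A *$q$-fold cover* of $H$ is a list of cliques, with repetitions allowed, that contains every vertex at least $q$ times. A pattern is *diamond-free* if each edge lies in only one maximal clique.

**Theorem 6.1 (cover theorem)** *Let $H$ be a pattern and $q$ a positive integer.*

1. *$E_{H,d}$ is regular if and only if every independent set of $H$ has at most $d$ vertices.*
2. *If $H$ has a $q$-fold cover by at most $qd$ cliques, then $q\in D(E_{H,d})$.*
3. *The converse of part 2 holds if $q=1$, and it holds for all $q$ if $H$ is diamond-free.*

In particular, $E_{H,d}$ is integer-representable exactly when the complement of $H$ can be colored with $d$ colors.

Covers can encode linear equations. A *unit system* is a finite set of equations in nonnegative unknowns, each stating that the sum of a nonempty list of unknowns equals 1. An unknown may be repeated in a list, and every unknown occurs somewhere. The *size* of the system is the total length of the lists. For a set $J$ of equations of a system $\Sigma$, let $\Sigma_J$ be the system in which the right-hand sides of these equations are changed to 0.

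**Theorem 6.2 (equation theorem)** *For every unit system $\Sigma$ of size $m$ there is a pattern $H$ with $3d=O(m)$ vertices and $O(m)$ edges, in which three separate vertices are assigned to each equation, such that the following holds. Let $J$ be any set of equations, and obtain $H_J$ by deleting their vertices. Then $q\in D(E_{H_J,\,d-|J|})$ if and only if $\Sigma_J$ has a nonnegative solution in multiples of $1/q$.*

### 6.1 Example: two pentagons

Let $H$ consist of two disjoint cycles of length five, and let $d=5$. The energy (1) has twelve variables. The ten edges of $H$ form a 2-fold cover, and the construction of section 7.1 gives
$$E_{H,5}=-\frac12\sum_{ij\in H}\Big[(a+b+x_i+x_j-1)_+ +(1+a)(1+b)\,x_ix_j\Big].$$
This is half of a sum of hinges, so weights in $\frac12\mathbb Z$ suffice.

On the other hand, the cliques of a pentagon have at most two vertices. A $q$-fold cover of $H$ therefore needs at least $2\lceil 5q/2\rceil$ cliques, which exceeds $5q$ when $q$ is odd. Since $H$ is diamond-free, $D(E_{H,5})$ consists exactly of the even positive integers.

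## 7 Proofs

Section 7.1 proves the first two parts of the cover theorem. Section 7.2 passes from integer graphs to subspaces, and section 7.3 passes from subspaces to covers; together they give the third part. Section 7.4 proves the equation theorem and the denominator theorem. Sections 7.5, 7.6 and 7.7 prove theorems 5.2, 5.3 and 5.4.

### 7.1 From covers to graphs

Write $P(x)=\sum_{ij\in H}x_ix_j$. The mixed derivative of (1) in $x_i$ and $x_j$ is $0$ or $-(1+ab)$. The one in $a$ and $x_i$ is
$$-(1-b)-b\sum_{j:\,ij\in H}x_j,$$
and the one in $b$ and $x_i$ is symmetric to it. All of these are nonpositive.

The remaining derivative, in $a$ and $b$, is $\sum_ix_i-P(x)-d$. Deleting an endpoint of an edge inside a set of vertices does not decrease $\sum_ix_i-P(x)$. Hence the maximum of this quantity is the size of a largest independent set. This proves part 1 of the cover theorem.

For part 2, remove vertices from the cliques until each vertex is covered exactly $q$ times. Then add empty cliques until there are exactly $qd$ cliques. For each clique $K$ in the list, put $u=\sum_{i\in K}x_i$ and
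$$g_K=-ab-(a+b-ab)\,u-(1+ab)\binom u2 .$$
We have the identity
$$g_K=-(a+b+u-1)_+-(a+b)(u-1)_+-(1+ab)\sum_{j\ge2}(u-j)_+ . \tag{2}$$
To check it, use $\binom u2=\sum_{j\ge1}(u-j)_+$. For $a+b=0,1,2$, the negatives of both sides equal $\binom u2$, $\;u+\binom u2$ and $1+u+2\binom u2$, respectively.

For $j\geq1$ we also have
$$a\,(u-j)_+=\big(u-j-|K|(1-a)\big)_+,\qquad ab\,(u-j)_+=\big(u-j-|K|(2-a-b)\big)_+ .$$
Thus (2) expresses $g_K$ as a sum of hinges.

Let $n_{ij}$ be the number of cliques in the list that contain the edge $ij$. Then $n_{ij}\le q$, and
$$qE_{H,d}=\sum_Kg_K-(1+ab)\sum_{ij\in H}(q-n_{ij})\,x_ix_j . \tag{3}$$
The right-hand side is a sum of hinges, so it is integer-representable. ■

### 7.2 From integer graphs to subspaces

We use the following form of the representation theorem for gammoids [12, 13].

*Given a finite directed graph and a set $Q$ of its vertices, one can assign a real vector to each vertex so that, for every vertex set $Z$, the dimension of the span of the vectors of $Z$ equals the largest number of vertex-disjoint paths from $Q$ to $Z$.*

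Applied to the directed line graph, this gives the same statement for arcs and arc-disjoint paths.

**Lemma 7.1 (subspace lemma)** *Let $F$ be an integer-representable function of $n$ variables. There are finite-dimensional real subspaces $V_1,\dots,V_n$ and numbers $c_1,\dots,c_n$ such that, for all $X$,*
$$\dim\sum_{i\in X}V_i=F(X)-F(\emptyset)+\sum_{i\in X}c_i .$$

Proof: The statement is unaffected by adding an affine function to $F$. By adding heavy edges $(v_i,t)$ and a constant, we may assume that $F$ is nonincreasing and that $F(x)$ equals the least cost of a cut agreeing with $x$. Let $M$ be an integer larger than the total weight of the graph.

Replace each edge of weight $w$ by $w$ parallel arcs. Add a new node $s^*$, with $M$ arcs to $s$ and $M$ arcs to each $v_i$. Add a set $Z_0$ of $M$ arcs leaving $t$, and for each $i$ a set $Z_i$ of $M$ arcs leaving $v_i$. Each of these last arcs ends at a new node of its own.

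Let $p(X)$ be the largest number of arc-disjoint paths that start at $s^*$ and end with an arc of $Z_0\cup\bigcup_{i\in X}Z_i$. By the max-flow min-cut theorem, $p(X)$ is the minimum, over all partitions $(S,T)$ of the original nodes, of
$$w(S,T)+M\Big([s\in T]+[t\in S]+\#\{i:v_i\in T\}+\#\{i\in X:v_i\in S\}\Big).$$
Here $w(S,T)$ is the weight of the edges from $S$ to $T$, and square brackets denote indicators.

Each $i\in X$ contributes exactly $M$, on whichever side $v_i$ lies. By the choice of $M$, an optimal partition has $s\in S$, $t\in T$, and $v_i\in S$ for all $i\notin X$. Therefore
$$p(X)=M|X|+\min_{Y\subseteq X}F(Y)=M|X|+F(X).$$

Assign vectors to the arcs by the theorem above, taking $Q$ to be the arcs leaving $s^*$. Let $V_i$ be the image of the span of $Z_i$ in the quotient by the span of $Z_0$. Then $\dim\sum_{i\in X}V_i=p(X)-p(\emptyset)$, as required. ■

Given subspaces $V_i$, a *relation* on $X$ is a tuple $(z_i)_{i\in X}$ with $z_i\in V_i$ and $\sum_i z_i=0$. The relations on $X$ form a vector space of dimension
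$$\delta(X)=\sum_{i\in X}\dim V_i-\dim\sum_{i\in X}V_i .$$

The function $E_{H,d}$ vanishes on the empty set and on singletons. So if $q\in D(E_{H,d})$, the subspace lemma gives subspaces with $c_i=\dim V_i$ and
$$\delta(X)=-qE_{H,d}(X)\qquad\text{for all }X. \tag{4}$$

### 7.3 From subspaces to covers

Part 3 of the cover theorem now follows from the next lemma.

**Lemma 7.2** *Suppose that finite-dimensional subspaces over some field satisfy (4). If $q=1$ or $H$ is diamond-free, then $H$ has a $q$-fold cover by at most $qd$ cliques.*

Proof: Call the subspaces $A,B,C_1,\dots,C_r$, according to their variables. For a set $X$ of vertices of $H$, put $C_X=\sum_{i\in X}C_i$, and let $P(X)$ be the number of edges inside $X$.

Adding a variable to a set increases $\delta$ by the dimension of the intersection of its subspace with the sum of the others. Hence (1) and (4) give
$$\dim(A\cap B)=qd,\qquad \delta(X)=qP(X),\qquad \dim(A\cap C_X)=q|X|, \tag{5}$$
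and also
$$\dim(A\cap C_i)=\dim(B\cap C_i)=\dim\big((A+B)\cap C_i\big)=q .$$
The first two spaces in the last line are contained in the third, so all three coincide. Call this space $L_i$. Then
$$L_i\subseteq A\cap B\cap C_i,\qquad \dim L_i=q,\qquad \dim\sum_iL_i\le qd. \tag{6}$$

This step is Ingleton's argument [7]. It already excludes the non-representable function of [18]. Up to affine terms, that function is $E_{H,1}-abx_1x_2$, where $H$ has two vertices and no edge, and (6) would force $L_1=L_2$ inside $C_1\cap C_2=0$.

**Case 1: $q=1$.** The $L_i$ are lines. We claim that every minimal dependent set of these lines is indexed by a clique.

Suppose instead that $X\cup\{i,j\}$ is minimally dependent, where $i,j\notin X$ are distinct and nonadjacent. Take a relation
$$z_i+z_j+\sum_{k\in X}z_k=0$$
whose entries are nonzero vectors on the corresponding lines.

Since $ij$ is not an edge, we have $P(X\cup\{i\})+P(X\cup\{j\})=P(X\cup\{i,j\})+P(X)$. By (5), the intersection of $C_{X\cup\{i\}}$ and $C_{X\cup\{j\}}$ has dimension $\dim C_X$, so it equals $C_X$. The vector $z_i$ lies in this intersection, and hence $z_i\in A\cap C_X$.

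The lines indexed by $X$ are independent and lie in $A\cap C_X$, which has dimension $|X|$. They therefore span it. It follows that $X\cup\{i\}$ is dependent, contradicting minimality. This proves the claim.

Now consider the connected components of the matroid formed by the lines. Any two distinct elements of a component lie in a common minimal dependent set, and the ranks of the components add up to the total rank [14, chapter 4]. So each component is a clique. Each has rank at least one, and by (6) there are at most $d$ of them.

**Case 2: $H$ is diamond-free.** Let $K_1,\dots,K_m$ be the maximal cliques. Put
$$C_{i,h}=\begin{cases}C_i\cap C_{K_h\setminus\{i\}},& i\in K_h,\\ 0,& i\notin K_h.\end{cases}$$

Fix a vertex $i$. The sets $K_h\setminus\{i\}$ with $i\in K_h$ are disjoint. No edge joins two of them, since otherwise an edge at $i$ would lie in two maximal cliques. By (5), $\delta$ is additive over these sets, so the sum of their spaces $C_{K_h\setminus\{i\}}$ is direct. In particular,
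$$\text{the sum }C_{i,1}+\dots+C_{i,m}\text{ is direct.} \tag{7}$$

Let $R$ be the space of relations among $C_1,\dots,C_r$, and let $R_h$ consist of those supported on $K_h$. The $i$-th entry of an element of $R_h$ lies in $C_{i,h}$. By (7), the sum of the $R_h$ is direct. The cliques $K_h$ partition the edges of $H$, so (5) gives $\sum_h\dim R_h=\dim R$. Thus
$$R=R_1\oplus\dots\oplus R_m .$$
We write $z=z^1+\dots+z^m$ for the corresponding decomposition of a relation.

Let $N\subseteq R$ consist of the relations with $z_i\in L_i$ for every $i$. By (6),
$$\dim N\ge qr-qd. \tag{8}$$

We distribute the dimensions of $N$ and of the $L_i$ among the cliques by taking leading components. Define
$$N_h=\{z^h:\ z\in N,\ z^{h+1}=\dots=z^m=0\},$$
$$L_{i,h}=\{w_h:\ w_1+\dots+w_h\in L_i,\ \ w_j\in C_{i,j}\text{ for }j\le h\}.$$

The spaces $N_h$ are isomorphic to the successive quotients of the chain $N\cap(R_1\oplus\dots\oplus R_h)$. Hence $\sum_h\dim N_h=\dim N$. In the same way, by (7), the numbers $\ell_{i,h}=\dim L_{i,h}$ satisfy
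$$\sum_h\ell_{i,h}=\dim\Big(L_i\cap\bigoplus_hC_{i,h}\Big)\le q .$$

Put $\tau_h=\max_{i\in K_h}\ell_{i,h}$. Every element of $N_h$ is a relation among the spaces $L_{i,h}$ with $i\in K_h$. The sum of these spaces has dimension at least $\tau_h$, so
$$\dim N_h\le\sum_{i\in K_h}\ell_{i,h}-\tau_h .$$
Summing over $h$ and using (8), we obtain
$$qd\ \ge\ \sum_h\tau_h+\sum_i\Big(q-\sum_h\ell_{i,h}\Big). \tag{9}$$

Take $\tau_h$ copies of each $K_h$, and $q-\sum_h\ell_{i,h}$ copies of each singleton $\{i\}$. Since $\tau_h\ge\ell_{i,h}$ for $i\in K_h$, and $\ell_{i,h}=0$ otherwise, every vertex is covered at least $q$ times. By (9), the list has at most $qd$ cliques. ■

### 7.4 Proofs of the equation and denominator theorems

We prove the equation theorem by turning unknowns into triangles, much as in the standard reduction to three-dimensional matching [4].

**Step 1: separating the occurrences.** Suppose that an unknown $z$ occurs $p$ times. Replace it by unknowns $y_0,\dots,y_{4(p-1)}$ and add the equations $y_j+y_{j+1}=1$. Use $y_0,y_4,\dots,y_{4(p-1)}$ for the original occurrences.

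Every solution of $\Sigma_J$ lies in the unit cube, and the new unknowns alternate between $z$ and $1-z$. So this step preserves solvability in multiples of $1/q$, for every $J$.

Each new unknown occurs in one, two or three equations, and never twice in the same one. Consider the bipartite incidence graph of unknowns and equations. A cycle in it must visit an original equation, and must then follow one of the new paths from one occurrence to another. It therefore has length at least eight.

**Step 2: forming triples.** If an unknown occurs in $c<3$ equations, give it $3-c$ private symbols, called pads. Let $d$ be the total number of equations and pads. The vertices of $H$ are three copies of each equation and of each pad. We form two kinds of triples:

- for each unknown and each $\kappa\in\{1,2,3\}$, the $\kappa$-th copies of its equations and pads;
- for each pad, its three copies.

Two vertices are adjacent in $H$ if they belong to a common triple. There are $O(m)$ vertices and edges.

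The incidence graph of vertices and triples has no cycle shorter than eight. Indeed, a cycle that avoids the triples of the second kind stays in one copy, where it gives a cycle from step 1. A cycle that meets a triple of the second kind changes copy there, so it must meet another such triple. Two triples of the second kind are at distance at least four.

Consequently, two triples share at most one vertex, and every triangle of $H$ is a triple. Each edge of $H_J$ lies in at most one triangle. Thus $H_J$ is diamond-free and has no clique of size four.

**Step 3: comparing covers and solutions.** The pattern $H_J$ has $3(d-|J|)$ vertices. A $q$-fold cover by at most $q(d-|J|)$ cliques must therefore consist of triples, and must cover every vertex exactly $q$ times. After division by $q$, such a cover is the same as an assignment of nonnegative multiples of $1/q$ to the triples of $H$, with total 0 at each deleted vertex and total 1 at every other vertex.

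Given such an assignment, the triples in the first copy give a solution of the system from step 1, with right-hand sides 0 on $J$. Conversely, given a solution, assign the value of each unknown $y$ to its three triples, and assign $1-y$ to the triple of each of its pads. The cover theorem now proves theorem 6.2. ■

**Proof of the denominator theorem.** Necessity is lemma 3.3.

For sufficiency, let $D$ be nonempty and closed under addition, and let $g$ be its least element. Choose the least element of $D$ in each residue class modulo $g$ that meets $D$. These finitely many elements $g_1,\dots,g_p$ generate $D$ under addition.

Consider the single equation
$$g_1z_1+\dots+g_pz_p=1 .$$
It is a unit system, in which $z_j$ is repeated $g_j$ times. It has a nonnegative solution in multiples of $1/q$ exactly when $q$ is a nonnegative integer combination of the $g_j$, that is, when $q\in D$. The equation theorem with $J=\emptyset$ gives $E\in\mathcal F^4$ with $D(E)=D$. Since $D$ is nonempty, $E$ is graph-representable. ■

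### 7.5 Proof of the growth theorem

We combine exponentially many energies into one, using a few variables as switches. The following lemma does this at the cost of quadratic terms only.

**Lemma 7.3 (switching lemma)** *Let $F(x,\sigma)$ be a function of $x\in\{0,1\}^p$ and $\sigma\in\{0,1\}^k$, with $p,k\geq1$ and $|F|\le U$, where $U\ge1$. Suppose that $F(\cdot,\alpha)$ is graph-representable for every fixed $\alpha\in\{0,1\}^k$. Then, for some positive integer $M\le 2^{O(k)}pU$, the function*
$$F(x,\sigma)-M\Big(\sum_{i,j}x_i\sigma_j+\sum_{j<l}\sigma_j\sigma_l\Big)$$
*is graph-representable.*

Proof: For each $\alpha$, put
$$f_\alpha(x)=F(x,\alpha)-(1-x_1)F(\mathbf 0,\alpha)-x_1F(\mathbf 1,\alpha).$$
This function is graph-representable, vanishes at $\mathbf 0$ and $\mathbf 1$, and satisfies $|f_\alpha|\le2U$. Define
$$\theta_{\alpha,i}=2x_i-1+2\sum_{j:\,\alpha_j=0}\sigma_j-2(k+1)\sum_{j:\,\alpha_j=1}(1-\sigma_j).$$

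This affine function is nondecreasing in every variable. It equals $2x_i-1$ if $\sigma=\alpha$. It is at least 1 if $\sigma\ge\alpha$ and $\sigma\ne\alpha$. In all other cases it is at most $-1$.

By lemma 3.2, the function
$$G_\alpha(x,\sigma)=\min_{y\in\{0,1\}^p}\Big[f_\alpha(y)-4U\sum_iy_i\theta_{\alpha,i}\Big]$$
is graph-representable. The minimum is attained at $y_i=[\theta_{\alpha,i}>0]$: any other choice increases the second term by at least $4U$ and decreases the first by at most $4U$. This minimizer is $x$ when $\sigma=\alpha$, and is $\mathbf 0$ or $\mathbf 1$ otherwise. Hence
$$G_\alpha=[\sigma=\alpha]\,f_\alpha(x)-4U\sum_i(\theta_{\alpha,i})_+ .$$

It follows that $F-\sum_\alpha G_\alpha$ has the form $\sum_ih_i(x_i,\sigma)$, with $|h_i|\le2^{O(k)}U$. Each monomial of this remainder contains at most one $x_i$. The absolute values of its coefficients add up to at most $2^{O(k)}pU$.

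Its affine terms and negative monomials are graph-representable. To handle a positive monomial, let $y^K$ denote the product of a set $K$ of $r\ge2$ variables. We claim that
$$y^K-\sum_{\{i,j\}\subseteq K}y_iy_j \tag{10}$$
is graph-representable. For $r=2$ it is zero. For $r\ge3$ we have
$$(r-2)\,y^K=-\Big(\sum_{i\in K}y_i-r+2\Big)_++\sum_{i\in K}y^{K\setminus\{i\}} .$$
Each pair in $K$ lies in exactly $r-2$ of the sets $K\setminus\{i\}$. Thus $r-2$ times (10) is a hinge plus the corresponding functions for the sets $K\setminus\{i\}$, and the claim follows by induction.

Every pair of variables in a monomial of the remainder includes a switch $\sigma_j$. So it suffices to take $M$ at least as large as the sum of the positive coefficients of the remainder. ■

Fix $k\ge1$. For $\sigma\in\{0,1\}^k$, consider the following equations in nonnegative unknowns, where $w_0=z$ and $j=1,\dots,k$:
$$u_j+u_j'=z,\qquad u_j+e_j=\sigma_j,\qquad u_j'+e_j'=1-\sigma_j,$$
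$$2w_{j-1}+u_j=w_j,\qquad w_k+z=1 .$$
The first three equations force $u_j=\sigma_jz$. The last two then give $z=1/N_\sigma$, where
$$N_\sigma=1+2^k+\sum_{j=1}^k\sigma_j2^{k-j}.$$
There is a unique solution. All its entries are multiples of $1/N_\sigma$ in $[0,1]$.

Replace each equation of the form $y_1+\dots+y_p=w$, whose right-hand side is an unknown, by the two equations
$$y_1+\dots+y_p+\bar w=1,\qquad w+\bar w=1,$$
with a new unknown $\bar w$. The result has the form $\Sigma_{J(\sigma)}$ for a fixed unit system $\Sigma$ of size $O(k)$. The set $J(\sigma)$ always has exactly $k$ elements.

Let $H$ and $d$ come from the equation theorem. Then
$$q\in D\big(E_{H_{J(\sigma)},\,d-k}\big)\iff N_\sigma\text{ divides }q. \tag{11}$$

If a vertex $i$ is assigned to an equation with right-hand side $\sigma_j$ or $1-\sigma_j$, let $\beta_i(\sigma)$ be that right-hand side. For every other vertex let $\beta_i(\sigma)=1$. Define
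$$F(a,b,x,\sigma)=-(d-k)\,ab-(a+b-ab)\sum_i\beta_i(\sigma)\,x_i-(1+ab)\sum_{ij\in H}x_ix_j .$$
This function has degree at most four, and $|F|=O(k)$.

For fixed $\sigma$, it equals $E_{H_{J(\sigma)},\,d-k}$ plus negative monomials coming from the edges at deleted vertices. It is therefore graph-representable. The switching lemma gives an integer-valued graph-representable $E\in\mathcal F^4$, with $n=\Theta(k)$ variables and coefficients of $O(k)$ bits.

Let $q\in D(E)$. Fix $\sigma$, and set the variables of the deleted vertices to 0. What remains of $E$ is $E_{H_{J(\sigma)},\,d-k}$ plus an affine function with integer coefficients. By lemma 3.2 and (11), $N_\sigma$ divides $q$.

Put $m=2^k$. As $\sigma$ varies, $N_\sigma$ takes every value from $m+1$ to $2m$. Every positive integer up to $m$ has a multiple in this range, so $q$ is divisible by $\operatorname{lcm}(1,\dots,2m)$. By Legendre's formula, every prime power dividing $\binom{2m}m$ is at most $2m$. Hence
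$$q\ \ge\ \binom{2m}{m}\ \ge\ 2^m=2^{2^k}.$$
Since $n=O(k)$, this proves theorem 5.2. ■

### 7.6 NP-hardness

Holyer [6] proved that it is NP-complete to decide whether the edges of a cubic graph can be properly colored with three colors. A cubic graph with a bridge has no such coloring, and bridges are easy to detect. So the problem remains NP-hard for bridgeless cubic graphs.

Given such a graph $\Gamma$, let the vertices of $H$ be the edges of $\Gamma$, two of them being adjacent when they have no common endpoint. The cliques of $H$ are the matchings of $\Gamma$. By the cover theorem with $q=1$, the function $E_{H,3}$ is integer-representable exactly when $\Gamma$ has a proper edge coloring with three colors.

It remains to check the promise. By Edmonds' theorem [3], a nonnegative vector on the edges of $\Gamma$ is a convex combination of perfect matchings if it has total 1 at each vertex and total at least 1 on the edges leaving each odd set of vertices.

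In a cubic graph an odd number of edges leaves each odd set. Without bridges this number is at least three, so the constant vector $1/3$ satisfies the conditions. Choose a convex combination with rational coefficients and clear denominators. For some $q$, we get $3q$ matchings that cover every edge exactly $q$ times. By part 2 of the cover theorem, $E_{H,3}$ is graph-representable. ■

### 7.7 Proof of the matroid theorem

Let $E$ be the function of twelve variables from section 6.1. Choose a positive integer $c$ so large that
$$\rho(X)=E(X)+c|X|$$
is nondecreasing. Then $\rho$ is submodular, $\rho(\emptyset)=0$, and $\rho$ equals $c$ on singletons.

We expand $\rho$ into a matroid in the standard way [5]. Take disjoint sets $P_1,\dots,P_{12}$ of size $c$, write $P_Y=\bigcup_{i\in Y}P_i$, and define
$$\operatorname{rk}(Z)=\min_Y\big[\rho(Y)+|Z\setminus P_Y|\big].$$
In terms of indicator variables, the expression being minimized is
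$$\rho(y)+\sum_i\sum_{e\in P_i}z_e(1-y_i).$$
Since $2\in D(E)$, lemma 3.2 shows that $2\operatorname{rk}$ is integer-representable. In particular, $\operatorname{rk}$ is submodular. It vanishes on the empty set, and adding an element increases it by 0 or 1. It is therefore the rank function of a matroid.

For all $X$ and $Y$, submodularity and monotonicity give $\rho(X)\le\rho(Y)+c|X\setminus Y|$. Hence $\operatorname{rk}(P_X)=\rho(X)$.

Suppose that the matroid were representable over a field. The spans of the sets $P_i$ would then satisfy (4) with $q=1$. By lemma 7.2, five cliques would cover two disjoint pentagons, which is impossible. Gammoids are representable over the reals [12, 13], so the matroid is not a gammoid. ■

## Appendix: Summary of graph constructions

### A hinge

Consider $-(\sum_ic_ix_i-\theta)_+$. If $\sum_ic_i\le\theta$, the hinge is zero and nothing is needed. Otherwise add one auxiliary node $u$ and the following edges:

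- $(v_i,u)$ with weight $c_i$, for each $i$;
- $(u,t)$ with weight $\sum_ic_i-\theta$.

### The energy $E_{H,d}$

Start from a list of exactly $qd$ cliques, possibly empty, that covers each vertex exactly $q$ times. For each clique $K$ in the list, put $u_K=\sum_{i\in K}x_i$ and include these hinges:

- $-(a+b+u_K-1)_+$;
- $-\big(u_K-1-|K|(1-a)\big)_+$ and $-\big(u_K-1-|K|(1-b)\big)_+$;
- $-(u_K-j)_+$ and $-\big(u_K-j-|K|(2-a-b)\big)_+$, for $2\le j<|K|$.

For each edge $ij$ of $H$ that lies in $n_{ij}$ cliques of the list, include $q-n_{ij}$ copies of both $-x_ix_j$ and $-abx_ix_j$. Finally, divide all weights by $q$. By (2) and (3), the resulting graph represents $E_{H,d}$.

## References

[1] A. Beimel, A. Ben-Efraim, C. Padró, and I. Tyomkin. Multi-linear secret-sharing schemes. In *Theory of Cryptography Conference*, 2014.

[2] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12, 1985.

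[3] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[5] T. Helgason. Aspects of the theory of hypermatroids. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411. Springer, 1974.

[6] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4), 1981.

[7] A. W. Ingleton. Representation of matroids. In *Combinatorial Mathematics and its Applications*. Academic Press, 1971.

[8] Y. Iwamasa. On a general framework for network representability in discrete optimization. arXiv:1609.03137.

[9] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82(3), 2009.

[10] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2), 2004.

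[11] S. Kratsch and M. Wahlström. Compression via matroids: a randomized polynomial kernel for odd cycle transversal. *ACM Transactions on Algorithms*, 10(4), 2014.

[12] B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5, 1973.

[13] J. H. Mason. On a class of matroids arising from paths in graphs. *Proceedings of the London Mathematical Society*, 25, 1972.

[14] J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011.

[15] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4), 2015.

[16] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304.

[17] J. Simonis and A. Ashikhmin. Almost affine codes. *Designs, Codes and Cryptography*, 14, 1998.

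[18] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15), 2009. arXiv:0811.1885.
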